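# The Minimax Asymmetric-Regret against Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a predictor loses by reading only the last $L$ tokens when its benchmark is a Transformer that reads all $T$. Consider a softmax Transformer of any depth with $H$ heads of dimension $d$, attention scale $B$ and sensitivity $\Lambda$, and set $K=\Lambda Hde^{B}$. We construct a predictor with context length $L\ge K$ whose Asymmetric-Regret in log loss is $\tilde O(T(K/L)^{2/3})$ on every sequence. Under a lower bound on $d$, this rate is optimal in all parameters up to a factor $\log^4L$, even when the Transformer generates the outputs. In particular, if $B=\gamma\log T$ and the other parameters are subpolynomial, context length $T^\rho$ gives sublinear regret exactly when $\rho>\gamma$. We extend the upper bound to deep networks with spectral filtering layers, and give a gradient-based algorithm for Transformers without positional encodings.

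## 1 Introduction

A sequence predictor reads tokens one at a time and pays a loss for each forecast. Its cost is largely determined by its *context length*, the number of past tokens it reads. Language models spend much of their memory and computation on long contexts, so it is natural to ask how much prediction loss a long context can save.

Marsden et al. (2024) gave this question a worst-case form. Their *Asymmetric-Regret* compares a learner with a short context to a benchmark with a long one. They bounded it for linear spectral filtering predictors, on data from a noiseless linear dynamical system. Their motivation was large language models, and they asked more broadly which predictor classes admit such a guarantee.

We answer this question for Transformers. The known arguments for short-context prediction need the past to act on the future through a small state. A Transformer's state is its key–value cache, which grows with the sequence. On an arbitrary sequence, the recent tokens need not resemble the earlier ones, so they cannot serve as a sample of the cache.

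Nevertheless, a short-context predictor can infer from the recent outputs everything about the unseen cache that affects its loss. The context it needs does not depend on $T$, and we determine it up to logarithmic factors.

### 1.1 Our Contributions

Consider a causal Transformer with $H$ heads in total. Queries, keys and values lie in the unit ball of $\mathbb R^d$, and attention scores are $B\langle q,k\rangle$. Its *sensitivity* $\Lambda$ bounds the effect on the output logits of perturbing the head outputs. For Lipschitz networks of fixed depth, $\Lambda$ is polynomial in $B$ (Lemma 4). Define

$$K=\Lambda\,H\,d\,e^{B}.$$

Let $\Delta_T(L)$ be the minimax Asymmetric-Regret in log loss. It is the supremum over such Transformers, of the infimum over predictors with context length $L$, of the largest regret on a sequence of length $T$. Throughout, $c$ and $C$ denote positive absolute constants.

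**Theorem 1.** *Let $B,\Lambda\ge1$ and $L\le T/4$. If $L\ge K$, then*

$$\Delta_T(L)\le C\,T\,(K/L)^{2/3}\log^4L .$$

*If $d\ge C\log(2L)\max\{B^2,(2L)^{4/B}\}$, then*

$$\Delta_T(L)\ge c\,T\min\{1,(K/L)^{2/3}\}.$$

The upper bound makes no assumption on the data. The vocabulary, residual width, depth, parameter count and positional encoding enter only through $K$. The factor $e^B$ appears once, although two attention weights can differ by $e^{2B}$ in every layer. This gives a sharp threshold under the common practice of scaling attention by the logarithm of the length.

**Corollary 2.** *Fix $\gamma>0$, $\rho\in(0,1)$ and the output alphabet. Let $B=\gamma\log T$, $\Lambda Hd=T^{o(1)}$ and $d\ge C_\gamma\log^3T$. Then*

$$\Delta_T(\lceil T^\rho\rceil)=\begin{cases}\Theta(T)&\text{if }\rho\le\gamma,\\ T^{\,1-\frac23(\rho-\gamma)+o(1)}&\text{if }\rho>\gamma .\end{cases}$$

This follows by substitution, using the uniform prediction for the $O(T)$ bound. Thus a Transformer with $\Lambda Hd=T^{o(1)}$ needs $B\ge(\rho-o(1))\log T$ to gain a constant per token over all predictors with context $T^\rho$, whatever the task.

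We prove three further results.

- The mutual information between a prompt and the next $n\ge K$ generated tokens is $\tilde O(K^{2/3}n^{1/3})$ (Corollary 7).
- The upper bound extends to deep nonlinear networks with spectral filtering heads. Each such head adds only $\tilde O(d/L)$ regret per token (Theorem 8).
- Under a cryptographic assumption, no polynomial-time predictor attains the bound of Theorem 1 (Proposition 9). Against Transformers without positional encodings, however, online gradient descent with context length one has regret $\tilde O(\sqrt T)$, with polynomial dependence on $B$ and on the vocabulary size (Theorem 10).

### 1.2 Related Work

**Short contexts.** Feder, Merhav and Gutman (1992) showed that Markov predictors compete with finite-state predictors on individual sequences. Sharan et al. (2018) bounded the excess loss of a window of length $L$ by $I/L$, where $I$ is the mutual information between past and future. Park and Tu (2026) extended this to hidden Markov models with continuous states. Schneider and Vodrahalli (2024) used restarts for online learning with bounded recall, and we also restart. Mohri et al. (2026) studied external regret for next-token predictors with bounded context. None of these works treats a full-context Transformer as the benchmark.

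**Cache compression.** The closest technical work approximates a single attention head whose cache is given. In our notation, and with somewhat different error criteria, the results are as follows.

- Kochetkova et al. (2025) use $\tilde O(d^{3/2}e^{2B}/\varepsilon)$ bits.
- Liberty, Andoni and Kleiner (2026) keep $O(\sqrt d\,e^{B+o(B)}/\varepsilon)$ key–value pairs when the keys are centered. In high key dimension they prove a lower bound of $\Omega(d\min\{e^B/\varepsilon,e^{2B}\})$ bits.
- J. Y. Chen et al. (2026) obtain space $\tilde O(e^{B(1+o(1))}/\varepsilon)$ for large $B$ and polylogarithmic $d$, by partitioning and recentering the keys.

The quantity $e^B/\varepsilon$, the feature map of the exponential kernel, recentering, and hard instances with nearly orthogonal keys all appear in this literature, and we use each of them. Our predictor never sees the cache, so it needs a prior over caches. We build one from Gaussian noise, which gives linear dependence on $d$. This step uses the link between universal coding and the Wills functional (Mourtada, 2023).

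**Attention at long lengths.** Bounded scores are known to disperse attention (Hahn, 2020; Veličković et al., 2024). This motivates logarithmic scaling (Chiang and Cholak, 2022), which S. Chen et al. (2025) showed to be critical in a simplified model. Izzo, Nichani and Lee (2025) bound the training length needed for length generalization in one- and two-layer models. We bound a different quantity, the loss saved by the distant past.

**Chaining.** Our aggregation step adapts the multiscale exponential weights of Cesa-Bianchi and Lugosi (2001), Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017).

## 2 Background and Setting

At time $t$ the predictor receives an input $u_t\in\mathcal U$ and announces a distribution $p_t$ on $\mathcal Y$. It then observes $y_t$ and pays $-\log p_t(y_t)$. Both alphabets are finite, and logarithms are natural. The *token* at time $t$ is $x_t=(u_t,y_{t-1})\in\mathcal X$, where $y_0$ is fixed. Next-token prediction is the case $|\mathcal U|=1$.

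### 2.1 Context Length and Asymmetric-Regret

A *predictor with context length $L$* is a sequence of functions $p_t=f_t(x_{t-L+1},\dots,x_t)$. Following Marsden et al. (2024), the Asymmetric-Regret of an algorithm $\mathcal A$ that plays such predictors, against a class $\Pi$ of full-context predictors, is

$$\mathrm{Regret}_T(\mathcal A,\Pi)=\sum_{t=1}^T-\log p^{\mathcal A}_t(y_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T-\log p_t^\pi(y_t).$$

An algorithm with unlimited internal state could store the whole history in its parameters, so a lower bound must restrict that state. We say that an algorithm has *$S$ bits of state* if $p_t$ depends only on $t$, the last $L$ tokens, a random seed and a string $\xi_t\in\{0,1\}^S$. The string may be any function of the seed and of everything revealed before $u_t$. The quantity $\Delta_T(L)$ corresponds to $\Pi=\{\pi\}$ and $S=0$.

### 2.2 Transformers

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $B\ge1$. A Transformer of depth $D$ starts from hidden states $h^0_t=E_t(x_t)$. Each head of layer $\ell$ maps $h_t^{\ell-1}$ to vectors $q_t,k_t,v_t\in\mathbb B$ and computes

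$$o_t=\frac{\sum_{s\le t}a_s\,e^{B\langle q_t,k_s\rangle}v_s}{\sum_{s\le t}a_s\,e^{B\langle q_t,k_s\rangle}}.\tag{1}$$

The weights $a_s>0$ depend only on the head and the position. The state $h^\ell_t$ is a function $F^\ell_t$ of $h^{\ell-1}_t$ and of the outputs $o_t$ of that layer's heads. The prediction is $\mathrm{softmax}(z_t)$, with logits $z_t=U_t(h^D_t)\in\mathbb R^{\mathcal Y}$.

All these maps are arbitrary Borel functions and may depend on $t$. The definition therefore covers MLPs, normalization, residual connections, absolute and rotary encodings, and linear position biases. We write $H$ for the number of heads over all layers.

**Definition 3 (Sensitivity).** An *$\eta$-perturbed pass* runs the network layer by layer, replacing each $o_t$ by an arbitrary vector within distance $\eta$ of the right side of (1). That right side is evaluated on the current, perturbed states. The network has *sensitivity* $\Lambda\ge1$ if, for every token sequence and $\eta\le1$, every such pass changes each $z_t$ by at most $\Lambda\eta$ in $\ell_\infty$.

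For $\lambda\ge1$, call the network *$\lambda$-Lipschitz* if the query, key, value and readout maps are $\lambda$-Lipschitz, the last into $\ell_\infty$, and

$$\|F^\ell_t(h,o)-F^\ell_t(h',o')\|\le\lambda\big(\|h-h'\|+\max_i\|o^i-o'^i\|\big),$$

where $i$ ranges over the heads of layer $\ell$. The following estimate is standard (cf. Edelman et al., 2022).

**Lemma 4.** *A $\lambda$-Lipschitz Transformer has sensitivity $(6B\lambda^2)^D$.*

*Proof.* Suppose the states entering a head move by at most $\delta$. The scores move by at most $2B\lambda\delta$, so the attention weights move by at most $4B\lambda\delta$ in $\ell_1$. The average (1) therefore moves by at most $5B\lambda\delta$. The largest state error $\delta_\ell$ in layer $\ell$ thus satisfies $\delta_0=0$ and $\delta_\ell\le6B\lambda^2\delta_{\ell-1}+\lambda\eta$. Hence $\lambda\delta_D\le2\lambda^2(6B\lambda^2)^{D-1}\eta$. ∎

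## 3 Predicting with a Short Context: Optimal Regret against Transformers

Algorithm 1 cuts time into blocks of length $L$ and starts afresh in each block. An *expert* is a rule that maps the tokens seen so far in the block to logits. Our experts run the Transformer with a synthetic cache in place of the unseen prefix. Lemma 12 supplies, for each accuracy $\varepsilon$, a prior $Q_\varepsilon$ over experts, together with a number $\kappa=CK\log^4L$.

---

**Algorithm 1: Chained mixture over synthetic caches**

**Input:** a Transformer $\pi$ and $L\ge K$. Set $\varepsilon_j=2^{-j}(K/L)^{1/3}$, and let $J$ be the first index with $\varepsilon_J\le1/L$. Set $\beta_{-1}=1$ and $\beta_j=\frac13\sqrt{\kappa/(L\varepsilon_j^3)}$ for $j\ge0$. A *chain of level $j$* is a tuple of experts $\mathbf e=(e_0,\dots,e_j)$.

In the first block, run $\pi$. At time $t$ in a later block $\{t_0+1,\dots,t_0+L\}$:

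1. Give each chain logits $w^{\mathbf e}_t$. At level $0$, use those of $e_0$. At level $j\ge1$, clip those of $e_j$ coordinatewise to within $3\varepsilon_j$ of $w_t^{(e_0,\dots,e_{j-1})}$.
2. For chains of level $J$, set $p^{\mathbf e}_t=\mathrm{softmax}(w^{\mathbf e}_t)$.
3. For $j=J-1,\dots,-1$ and chains $\mathbf e$ of level $j$, set
$$p_t^{\mathbf e}=\frac{\mathbb E_{e}\big[W(e)\,p_t^{(\mathbf e,e)}\big]}{\mathbb E_{e}[W(e)]},\qquad e\sim Q_{\varepsilon_{j+1}},\qquad W(e)=\prod_{t_0<s<t}p_s^{(\mathbf e,e)}(y_s)^{\beta_j}.$$
4. Predict with the empty chain, which has level $-1$.

---

The algorithm is deterministic and reads only the current block. It is therefore a predictor with context length $L$ and no state.

**Theorem 5.** *Let $L\ge K$. On every sequence and in every block, the loss of Algorithm 1 exceeds that of $\pi$ by at most $CK^{2/3}L^{1/3}\log^4L$.*

*For a finite class $\Pi$ of Transformers with these parameters, let $\mathcal A$ be the Bayesian mixture of the corresponding predictors under the uniform prior. Then, on every sequence,*

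$$\mathrm{Regret}_T(\mathcal A,\Pi)\le C\,T\,(K/L)^{2/3}\log^4L+\log|\Pi| .$$

The second statement covers unknown weights. If there are $P$ parameters of $b$ bits each, learning them costs at most $Pb$ in total, and no model is ever evaluated on more than $L$ tokens. The proof is in Appendix A.

The matching lower bound also allows the learner to keep a state.

**Theorem 6.** *Let $B,\Lambda\ge1$, let $H,L\ge1$ and $S\ge0$ be integers, and put $n=\max\{L,S\}$. Suppose $T\ge4n$ and*

$$d\ge C\log(2n)\max\{B^2,(2n)^{4/B}\}.$$

*There is a one-layer Transformer $\pi$ with parameters $(B,d,H,\Lambda)$, binary outputs and no positional encoding, and there is a distribution over input sequences, with the following property. When each $y_t$ is drawn from $\pi$, every algorithm with context length $L$ and $S$ bits of state satisfies*

$$\mathbb E\,\mathrm{Regret}_T(\mathcal A,\{\pi\})\ge c\,T\min\big\{1,\ (K/L)^{2/3},\ (K/S)^2\big\}.$$

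Here $K/0=\infty$. The proof is in Appendix B, which also treats larger output alphabets. Theorems 5 and 6 together give Theorem 1.

The upper bound also limits the long-range dependence that a Transformer can generate.

**Corollary 7.** *Let $|\mathcal U|=1$. Draw a prompt $y_{1:t}$ from any distribution, and let the Transformer generate $n\ge K$ further tokens. Then*

$$I(y_{1:t};\,y_{t+1:t+n})\le\log|\mathcal Y|+CK^{2/3}n^{1/3}\log^4n .$$

*Proof.* The block bound of Theorem 5 holds for any starting time. Apply it with $t_0=t$ and $L=n$. It gives a law $\hat P(\cdot\mid y_t)$ on continuations such that $\log\big(P(\cdot\mid y_{1:t})/\hat P(\cdot\mid y_t)\big)$ is everywhere at most the second term. That term therefore bounds the mutual information conditional on $y_t$. Removing the conditioning adds at most $\log|\mathcal Y|$. ∎

Z. Chen et al. (2025) report that mutual information between adjacent blocks of text grows like a power $n^\beta$, and they note that a Transformer's cache grows linearly. Corollary 7 shows that a growing cache does not suffice. For $\beta>1/3$ and a fixed vocabulary, reproducing such a law requires $K\ge n^{(3\beta-1)/2-o(1)}$.

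### 3.1 High Level Proof Overview

The prefix reaches a head only through the function

$$q\mapsto\sum_{s\le t_0}a_se^{B\langle q,k_s\rangle}(v_s,1).$$

We split the keys into polylogarithmically many groups. Each group lies within distance about $1$ of the mean of the keys not yet grouped. By Jensen's inequality, the size of each group in feature space is then controlled by the softmax denominator. This step produces $e^B$ in place of $e^{2B}$.

We then add Gaussian noise to each group's feature vector. The cost of describing the noisy vector is at most a Gaussian width divided by the noise level. This gives a prior with mass $\exp(-\tilde O(K/\varepsilon))$ on $\varepsilon$-accurate experts. Depth causes no further loss, because the queries of a layer are independent of that layer's noise.

A single mixture would have block regret about $K/\varepsilon+L\varepsilon$, which leads to exponent $1/2$. Chaining improves this to $K/\varepsilon+\sqrt{LK\varepsilon}$, which leads to $2/3$.

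For the lower bound, we store about $K/\varepsilon$ bits in the prefix so that the Transformer can read each one with logit margin $\varepsilon$. A window of $L$ outputs reveals only $O(L\varepsilon^2)$ of these bits. At $\varepsilon\approx(K/L)^{1/3}$ most remain hidden, and the learner loses about $\varepsilon^2$ per step.

## 4 Networks with Spectral Filtering Layers

The experiments of Marsden et al. (2024) use deep networks built from spectral filters, while their theorems concern a single linear layer. Our method covers deep networks of this kind, with or without attention.

A *spectral head* replaces (1) by

$$o_t=\sum_{s\le t}\phi(t-s)\,v_s,\qquad\phi(j)=\int_{[-1,1]}\alpha^j\,d\nu(\alpha),$$

where $\nu$ is a signed measure of total variation at most $\Gamma$, with $\Gamma\ge1$. Sensitivity is defined as before, with both kinds of head perturbed.

The filters of Hazan, Singh and Zhang (2017) have this form. Let $\mu_\alpha=(1-\alpha)(1,\alpha,\alpha^2,\dots)$, and let $\phi_i$ be a unit eigenvector of $\int_0^1\mu_\alpha\mu_\alpha^\top d\alpha$ with eigenvalue $\sigma_i$. Then $\phi_i=\sigma_i^{-1}\int_0^1\langle\mu_\alpha,\phi_i\rangle\mu_\alpha\,d\alpha$, so Cauchy–Schwarz allows $\Gamma=\sigma_i^{-1/2}$.

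**Theorem 8.** *Consider a network with $H\ge0$ attention heads, $H'$ spectral heads and sensitivity $\Lambda$. If $\max\{K,3\}\le L\le T$, some predictor with context length $L$ has regret at most*

$$C\,T\left((K/L)^{2/3}\log^4L+\frac{H'd\log^3(T\Gamma\Lambda)}{L}\right)$$

*against this network on every sequence.*

The proof is in Appendix C. For a purely spectral network, the sensitivity enters only through its logarithm, and context length $\sqrt T$ gives regret $\tilde O(H'd\sqrt T)$.

## 5 Efficient Algorithms

Algorithm 1 is not computationally efficient. In general this cannot be avoided.

**Proposition 9.** *Suppose there are pseudorandom functions secure against polynomial-size circuits. Then there are one-head, one-layer Transformers with $K=O(d^{3/2})$, computable in polynomial time, with the following property. For all polynomially bounded $L$ and even $T\ge4L$, every predictor with context length $L$ that is computed by polynomial-size circuits has worst-case regret $\Omega(T)$ as $d\to\infty$.*

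For these networks, Theorem 5 gives regret $o(T)$ already at $L=d^2$. A long context can therefore save computation even when it adds almost no information.

An efficient guarantee becomes possible when the learner keeps trainable parameters, as in Marsden et al. (2024). Call a Transformer *position-free* if its maps do not depend on $t$ and all $a_s=1$.

---

**Algorithm 2: Gradient descent with context length one**

**Input:** $r,\beta>0$. Initialize $\theta(x)=0\in\mathbb R^{\mathcal Y}$ for every $x\in\mathcal X$. At time $t$:

1. Predict $p_t=\mathrm{softmax}(\theta(x_t))$ and observe $y_t$.
2. Replace $\theta(x_t)$ by the projection of $\theta(x_t)-\beta(p_t-\mathbf 1_{y_t})$ onto $[-r,r]^{\mathcal Y}$.

---

**Theorem 10.** *Let $\Pi$ consist of all position-free $\lambda$-Lipschitz Transformers of depth $D$ with $H$ heads, scale $B$ and logits in $[-r,r]$, in any dimension. Put $V=(8HB\lambda^2)^D(2+\log T)$. With a suitable step size, Algorithm 2 satisfies, on every sequence,*

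$$\mathrm{Regret}_T(\mathcal A,\Pi)\le\sqrt{2|\mathcal X||\mathcal Y|\,r(r+4V)\,T}.$$

The reason is that such a Transformer is a slowly changing lookup table: its logits for any fixed token move by at most $V$ over the whole sequence. The theorem gives a worst-case guarantee for a simple form of test-time training (Tandon et al., 2025). It is consistent with Theorem 6 because the table is a state whose size grows with the vocabulary. Both results of this section are proved in Appendix D.

## 6 Discussion

We have determined the worst-case value of long context to a softmax Transformer. A window shorter than $K=\Lambda Hde^B$ can lose a constant per token, and beyond $K$ the loss decays as $(K/L)^{2/3}$ up to logarithms. A spectral head needs only $\tilde O(d)$ tokens of context.

These are worst-case statements, and $K$ may be very large for a trained model. The hard instance uses a large input alphabet and a general Lipschitz readout. We have not determined the rate in low head dimension, nor whether the factor $\log^4L$ is needed. It also remains open which restricted Transformers admit an efficient stateless predictor with the optimal rate.

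## A Proof of the Upper Bound

The proof rests on two lemmas. We state them, deduce Theorem 5, and then prove them.

For a finitely supported probability measure $\mu$ on pairs $(k,v)\in\mathbb B\times\mathbb B$, define

$$M_\mu(q)=\int e^{B\langle q,k\rangle}(v,1)\,d\mu\in\mathbb R^{d+1}.$$

Let $Z_\mu(q)$ be its last coordinate.

**Lemma 11 (A universal prior over caches).** *Let $\eta,\delta\in(0,1/2]$ and $\omega=B+\log(1/(\eta\delta))$. There is a law $Q$ on functions $M:\mathbb B\to\mathbb R^{d+1}$ with the following property. For every $\mu$ there is a law $P_\mu$ such that*

$$P_\mu\le\exp\big(Cde^B\omega^4/\eta\big)\,Q$$

*as measures and, for each fixed $q\in\mathbb B$,*

$$P_\mu\big(\|M(q)-M_\mu(q)\|>\eta Z_\mu(q)\big)\le\delta .$$

Given a sequence and a block, call an expert *$\varepsilon$-accurate* if its logits are within $\varepsilon$ of the true logits $z_t$ in $\ell_\infty$ throughout the block.

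**Lemma 12.** *Let $L\ge K$ and $\varepsilon\in[1/(2L),1]$. Fix a block of at most $L$ positions following time $t_0\ge1$. There is a prior $Q_\varepsilon$ over experts, independent of the sequence, that for every sequence gives mass at least $e^{-\kappa/\varepsilon}$ to the $\varepsilon$-accurate experts. Here $\kappa=CK\log^4L$.*

**Proof of Theorem 5.** Fix a sequence and a block. Let $\mathcal L(\mathbf e)$ be the loss of $p^{\mathbf e}$ on the block, and let $\mathcal L^*$ be the loss of $\pi$. All $\varepsilon_j$ with $0\le j\le J$ lie in $[1/(2L),1]$. We use the fact that log-softmax is $2$-Lipschitz in $\ell_\infty$.

Call a chain *good* if each of its experts $e_i$ is $\varepsilon_i$-accurate. Since $\varepsilon_{i-1}+\varepsilon_i=3\varepsilon_i$, clipping has no effect on a good chain. A good chain of level $J$ therefore has

$$\mathcal L(\mathbf e)\le\mathcal L^*+2L\varepsilon_J\le\mathcal L^*+2 .$$

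Now let $\mathbf e$ be any chain of level $j$, with $0\le j<J$. Each of its extensions to level $J$ has logits within $\sum_{i>j}3\varepsilon_i\le3\varepsilon_j$ of $w_t^{\mathbf e}$. The probabilities of these extensions are thus within a factor $e^{\pm6\varepsilon_j}$ of $\mathrm{softmax}(w^{\mathbf e}_t)$, and the same holds for their mixtures. So at each time, the losses of the chains $(\mathbf e,e)$ lie in an interval of length $12\varepsilon_j$.

Let $\Phi_t$ be the denominator in step 3 at time $t$. Hoeffding's lemma and the convexity of $-\log$ give

$$\log(\Phi_{t+1}/\Phi_t)\le\beta_j\log p^{\mathbf e}_t(y_t)+18\beta_j^2\varepsilon_j^2 .$$

Summing over the block,

$$\mathcal L(\mathbf e)\le-\frac1{\beta_j}\log\mathbb E_e\exp\big(-\beta_j\mathcal L(\mathbf e,e)\big)+18\beta_jL\varepsilon_j^2 .$$

If $\mathbf e$ is good, its good extensions by one expert have mass at least $e^{-2\kappa/\varepsilon_j}$. Hence $\mathcal L(\mathbf e)$ exceeds the supremum of their losses by at most

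$$\frac{2\kappa}{\beta_j\varepsilon_j}+18\beta_jL\varepsilon_j^2=12\sqrt{L\kappa\varepsilon_j}.$$

The empty chain is an ordinary Bayesian mixture, with loss $-\log\mathbb E_{e_0}\exp(-\mathcal L(e_0))$. It adds at most $\kappa/\varepsilon_0$. Summing over levels, the regret on the block is at most

$$\frac{\kappa}{\varepsilon_0}+41\sqrt{L\kappa\varepsilon_0}+2\le CK^{2/3}L^{1/3}\log^4L .$$

The first block has no regret, and there are at most $T/L$ others. Finally, a uniform Bayesian mixture over $\Pi$ loses at most $\log|\Pi|$ more than its best component. ∎

### A.1 From Caches to Experts

**Proof of Lemma 12.** Apply Lemma 11 with $\eta=\varepsilon/(4\Lambda)$ and $\delta=1/(2HL)$. Since $L\ge K$, we have $\omega\le\log(16KL^2)\le C\log L$.

An expert is specified by one function $M$ for each head, and $Q_\varepsilon$ draws these independently from $Q$. The expert runs the Transformer on the block. In each head it computes

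$$(\hat N_t,\hat Z_t)=\Big(\sum_{s\le t_0}a_s\Big)M(q_t)+\sum_{t_0<s\le t}a_se^{B\langle q_t,k_s\rangle}(v_s,1)\tag{2}$$

and outputs $\hat N_t/\hat Z_t$, or $0$ if $\hat Z_t\le0$. This uses no token from before the block.

Fix a sequence. For each head, let $\mu$ be the distribution of its true prefix pairs $(k_s,v_s)_{s\le t_0}$, with weights proportional to $a_s$. Let $P$ be the product over heads of the laws $P_\mu$.

The expert's queries in layer $\ell$ depend only on the fixed tokens and on the functions $M$ of lower layers. Under $P$ they are therefore independent of the functions $M$ of layer $\ell$. By a union bound over heads and positions, with probability at least $1/2$ every query satisfies

$$\|M(q_t)-M_\mu(q_t)\|\le\eta Z_\mu(q_t).$$

Work on this event. Let $(N_t,Z_t)$ be the right side of (2) with $M_\mu$ in place of $M$. Then $\|N_t\|\le Z_t$, and the two pairs differ in norm by at most $\eta Z_t$. Therefore

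$$\Big\|\frac{\hat N_t}{\hat Z_t}-\frac{N_t}{Z_t}\Big\|\le\frac{2\eta}{1-\eta}\le\frac\varepsilon\Lambda .$$

The true computation on the prefix, followed by the expert's computation on the block, is thus an $(\varepsilon/\Lambda)$-perturbed pass. By Definition 3 the expert is $\varepsilon$-accurate. Changing measure from $P$ to $Q_\varepsilon$, this event has mass at least

$$\tfrac12\exp(-CHde^B\omega^4/\eta)\ge e^{-\kappa/\varepsilon}.\qquad∎$$

### A.2 Construction of the Prior

We use the following inequality of McMullen (1991), in the Gaussian form given by Vitale (1996). If $\mathcal K$ is a compact convex subset of a Euclidean space and $G$ is a standard Gaussian vector in that space, then

$$\mathbb E\exp\Big(\sup_{X\in\mathcal K}\big[\langle G,X\rangle-\tfrac12\|X\|^2\big]\Big)\le e^{w(\mathcal K)},\qquad w(\mathcal K)=\mathbb E\sup_{X\in\mathcal K}\langle G,X\rangle.\tag{3}$$

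**Proof of Lemma 11.** Put $\zeta=\eta/5$ and $R=\lceil(B+1)(2B+\log(1/\zeta))\rceil$, so that $R\le C\omega^2$. Fix a $(\zeta/B)$-net $\mathcal N\subset\mathbb B$ with $\log|\mathcal N|\le d\log(3B/\zeta)\le Cd\omega$. Write $\hat k$ for a nearest net point to $k$.

*Step 1: grouping the keys.* Start with $\mu_1=\mu$. While the mass $m_r$ of $\mu_r$ is at least $\zeta e^{-2B}$, do the following. Let $c_r$ be the mean key under $\mu_r/m_r$. Let $\nu_r$ be the restriction of $\mu_r$ to $\{\|k-c_r\|^2\le1+1/B\}$, and set $\mu_{r+1}=\mu_r-\nu_r$.

The mean of $\|k-c_r\|^2$ under $\mu_r/m_r$ is at most $1$. Markov's inequality gives $m_{r+1}\le m_rB/(B+1)$, so there are at most $R$ groups. Jensen's inequality and $\mu_r\le\mu$ give $m_re^{B\langle q,c_r\rangle}\le Z_\mu(q)$ for all $q\in\mathbb B$.

Let $\hat m_r$ be the power of two in $[m_r,2m_r)$. Then

$$\hat m_r\,e^{B\langle q,\hat c_r\rangle}\le2e^\zeta Z_\mu(q)\le3Z_\mu(q).\tag{4}$$

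Pad to exactly $R$ groups with $\nu_r=0$, $\hat m_r=0$ and an arbitrary $\hat c_r\in\mathcal N$. Each *label* $(\hat m_r,\hat c_r)$ lies in a fixed set $\mathcal T$ of size at most $C\omega|\mathcal N|$.

*Step 2: features.* Let $\varphi(x)=\bigoplus_{p\ge0}\sqrt{B^p/p!}\;x^{\otimes p}$, so that $\langle\varphi(x),\varphi(x')\rangle=e^{B\langle x,x'\rangle}$. Define the finite set

$$\mathcal D=\{x\in\mathcal N-\mathcal N:\ \|x\|\le1+1/B\}.$$

For $k$ in group $r$ we have $\|\hat k-\hat c_r\|\le1+1/(2B)+2\zeta/B$, so $\hat k-\hat c_r\in\mathcal D$. For $x\in\mathcal D$ we have $\|\varphi(x)\|^2\le e^{B+3}$.

Let $\mathcal E$ be the finite-dimensional span of $\varphi(\mathcal D)$, and let $\psi(q)$ be the projection of $\varphi(q)$ onto $\mathcal E$. Then $\|\psi(q)\|\le e^{B/2}$, and $\langle\psi(q),\varphi(x)\rangle=e^{B\langle q,x\rangle}$ for $x\in\mathcal D$.

In the space of linear maps $\mathcal E\to\mathbb R^{d+1}$ with the Frobenius norm, let

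$$\mathcal K=\mathrm{conv}\{b\,\varphi(x)^\top:\ \|b\|\le\sqrt2,\ x\in\mathcal D\},\qquad X_r=\frac1{\hat m_r}\int(v,1)\,\varphi(\hat k-\hat c_r)^\top d\nu_r .$$

Set $X_r=0$ for padded groups. Since $0\in\mathcal K$ and $\nu_r$ has mass at most $\hat m_r$, we have $X_r\in\mathcal K$. Gaussian concentration gives

$$w(\mathcal K)=\sqrt2\,\mathbb E\max_{x\in\mathcal D}\|G\varphi(x)\|\le\sqrt2\,e^{(B+3)/2}\big(\sqrt{d+1}+\sqrt{2\log|\mathcal D|}\big)\le Ce^{B/2}\sqrt{d\omega}.\tag{5}$$

*Step 3: the law $P_\mu$.* Let $Y_r=X_r+\sigma G_r$, with independent standard Gaussian matrices $G_r$ and

$$\sigma=\frac{\zeta\,e^{-B/2}}{3\sqrt R\,\big(\sqrt{d+1}+\sqrt{2\log(1/\delta)}\big)}.$$

Let $P_\mu$ be the law of

$$M(q)=\sum_{r=1}^R\hat m_r\,e^{B\langle q,\hat c_r\rangle}\,Y_r\psi(q).\tag{6}$$

The mean of $M(q)$ is $\sum_r\int e^{B\langle q,\hat k\rangle}(v,1)\,d\nu_r$. It differs from $M_\mu(q)$ in two ways. Rounding the keys contributes at most $\sqrt2(e^\zeta-1)Z_\mu(q)\le2\zeta Z_\mu(q)$. The ungrouped mass contributes at most $\sqrt2\,\zeta e^{-B}\le2\zeta Z_\mu(q)$, because $Z_\mu(q)\ge e^{-B}$.

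The fluctuation of $M(q)$ is a Gaussian vector with covariance $s^2I_{d+1}$. By (4), $s\le3\sigma\sqrt R\,e^{B/2}Z_\mu(q)$. With probability at least $1-\delta$, its norm is at most

$$s\big(\sqrt{d+1}+\sqrt{2\log(1/\delta)}\big)\le\zeta Z_\mu(q).$$

The total error is then at most $5\zeta Z_\mu(q)=\eta Z_\mu(q)$.

*Step 4: the law $Q$.* Let $g_X$ be the density of $X+\sigma G$. Substituting $Y=\sigma G$ and applying (3) to $\mathcal K/\sigma$,

$$\int\sup_{X\in\mathcal K}g_X(Y)\,dY=\mathbb E\exp\Big(\sup_{X\in\mathcal K/\sigma}\big[\langle G,X\rangle-\tfrac12\|X\|^2\big]\Big)\le e^{w(\mathcal K)/\sigma}.$$

The probability density $g$ proportional to $\sup_Xg_X$ therefore satisfies $g_X\le e^{w(\mathcal K)/\sigma}g$ for every $X\in\mathcal K$.

Let $Q$ be the law of (6) when the labels are uniform on $\mathcal T$ and the $Y_r$ have density $g$, all independently. This law does not depend on $\mu$, and

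$$P_\mu\le\big(|\mathcal T|\,e^{w(\mathcal K)/\sigma}\big)^R\,Q .$$

We have $1/\sigma\le C\omega\,e^{B/2}\sqrt{d\omega}/\eta$. With (5), this gives $w(\mathcal K)/\sigma\le Cde^B\omega^2/\eta$. The lemma follows from $\log|\mathcal T|\le Cd\omega$ and $R\le C\omega^2$. ∎

## B Proof of the Lower Bound

Throughout this appendix we assume the hypotheses of Theorem 6. Let $m=\lfloor d/20\rfloor$, so that $m\ge\max\{12,d/40\}$. A *table* is a tuple $s=(s_1,\dots,s_N)$ of strings $s_i\in\{\pm1\}^m$. The next lemma stores a table in one head, with no interference between its entries.

**Lemma 13.** *For $1\le N\le n$ there are unit vectors $k_1,\dots,k_N\in\mathbb R^d$ and maps $c_1,\dots,c_N$ from $\{\pm1\}^m$ to unit vectors in $\mathbb R^d$ with these properties:*

1. *$|\langle k_i,k_j\rangle|\le1/B$ for $i\ne j$.*
2. *$\langle c_i(b),c_i(b')\rangle\le1/2$ for all $i$ and $b\ne b'$.*
3. *For at least half of all tables $s$, called admissible, there are $v_1(s),\dots,v_N(s)\in\mathbb B$ with*
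$$\sum_{j}e^{B\langle k_i,k_j\rangle}v_j(s)=\frac{e^B}{48}\,c_i(s_i)\qquad\text{for all }i .$$

**Proof of Theorem 6.** Set

$$\varepsilon=10^{-6}\min\{1,(K/L)^{1/3},K/S\},\qquad N=\Big\lceil\frac{12\max\{L\varepsilon^2,S\}}{Hm}\Big\rceil,\qquad\theta_0=\frac{e^B}{48(e^B+6N)} .$$

Then $1\le N\le n$. With $M=HNm$, each of $H$, $S$ and $L\varepsilon^2$ is at most $M/12$. Using $m\ge d/40$,

$$\frac{2\varepsilon}{\theta_0}=96\,\varepsilon\,(1+6Ne^{-B})\le672\,\varepsilon+276480\,\Lambda\,\frac{\max\{L\varepsilon^3,S\varepsilon\}}K\le\Lambda.\tag{7}$$

*The readout.* For $i\le N$ and $a\le m$, define $g_{i,a}(\theta c_i(b))=\varepsilon b_a$ for all $\theta\ge\theta_0$ and $b\in\{\pm1\}^m$. By property 2, two such points with different $b$ have squared distance at least $\theta^2+\theta'^2-\theta\theta'\ge\theta_0^2$. By (7), $g_{i,a}$ is $\Lambda$-Lipschitz on its domain. Extend it to a $\Lambda$-Lipschitz function on $\mathbb R^d$ by the formula $o\mapsto\inf_x\{g_{i,a}(x)+\Lambda\|o-x\|\}$.

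*The Transformer.* Let $\mathcal Y=\{\pm1\}$ and $a_s=1$. There are two kinds of input symbol.

- A *write symbol* $(j,v^1,\dots,v^H)$ has query $0$, key $k_j$ and value $v^h$ in head $h$. Each $v^h$ is one of the finitely many vectors $v_j(s)$. The logits are zero.
- A *read symbol* $(h,i,a)\in[H]\times[N]\times[m]$ has query $k_i$, key $0$ and value $0$ in every head. The logits are $z(y)=y\,g_{i,a}(o^h)$.

This network has one layer and sensitivity $\Lambda$.

*The inputs.* Draw admissible tables $s^1,\dots,s^H$ independently and uniformly. Together they form a string $\mathbf s$ of $M$ signs, indexed by the read symbols. Its entropy is at least $(M-H)\log2$.

Let $R_0=\lfloor T/(2N)\rfloor$ and $T_0=R_0N$, so that $T/4\le T_0\le T/2$. The first $T_0$ inputs repeat each write symbol $(j,v_j(s^1),\dots,v_j(s^H))$ exactly $R_0$ times. The remaining inputs are independent uniform read symbols.

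Suppose $t>T_0$ and $u_t=(h,i,a)$. By property 3, the numerator of (1) in head $h$ is $R_0(e^B/48)\,c_i(s^h_i)$. By property 1, the denominator is at most

$$R_0(e^B+eN)+(t-T_0)\le R_0(e^B+6N).$$

Hence $o^h_t=\theta c_i(s^h_i)$ for some $\theta\ge\theta_0$, and

$$p^\pi_t(y)=\tfrac12\big(1+y\,\tau\,\mathbf s_{u_t}\big),\qquad\tau=\tanh\varepsilon\in[\varepsilon/2,\varepsilon].$$

*The regret.* Fix the learner's seed. The expected regret at each step is an expected Kullback–Leibler divergence, so it is nonnegative.

Consider one of the at least $T/4$ steps $t>T_0+L$. Let $O=(u_r,y_r)_{t-L\le r<t}$. The learner's prediction is a function of $(O,\xi_t,u_t)$, and $u_t$ is independent of $(\mathbf s,O,\xi_t)$.

Given $\mathbf s$, the pairs in $O$ are independent, and each has divergence at most $\tau^2$ from the uniform law. So $I(\mathbf s;O,\xi_t)\le L\tau^2+S\log2$.

Put $b_u=\mathbb E[\mathbf s_u\mid O,\xi_t]$. A sign with mean $b$ has entropy at most $\log2-b^2/2$. By subadditivity of entropy,

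$$(M-H-S)\log2-L\tau^2\le\mathrm{Ent}(\mathbf s\mid O,\xi_t)\le M\log2-\tfrac12\sum_u\mathbb E\,b_u^2 .$$

Therefore $\sum_u\mathbb E\,b_u^2\le2(H+S+L\varepsilon^2)\le M/2$.

Let $\hat b$ be the mean of the learner's prediction. By Pinsker's inequality and the optimality of the conditional mean, the expected regret at step $t$ is at least

$$\tfrac12\,\mathbb E(\tau\mathbf s_{u_t}-\hat b)^2\ge\frac{\tau^2}2\Big(1-\frac1M\sum_u\mathbb E\,b_u^2\Big)\ge\frac{\tau^2}4 .$$

The total expected regret is at least $T\varepsilon^2/64$. ∎

For a larger output alphabet, partition $\mathcal Y$ into two nonempty parts, one for each sign, and spread each sign's probability uniformly over its part. This adds constants to the logits, so the sensitivity is unchanged. The position within a part is independent of $\mathbf s$, and merging each part cannot increase a divergence. The same lower bound therefore holds.

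### B.1 Storing a Table in One Head

**Proof of Lemma 13.** Let $\chi=\min\{1/B,(2n)^{-2/B}\}$, so that $d\chi^2\ge C\log(2n)$. For independent uniform vectors in $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality gives $\Pr(|\langle k_i,k_j\rangle|>\chi)\le2e^{-d\chi^2/2}$. By a union bound we may fix keys with $|\langle k_i,k_j\rangle|\le\chi$ for all $i\ne j$. This gives property 1.

Define $A_{ij}=e^{B\langle k_i,k_j\rangle}$. Then $A=\sum_p(B^p/p!)A^{(p)}$, where the matrices $A^{(p)}_{ij}=\langle k_i,k_j\rangle^p$ are positive semidefinite. For $p>B/2$, the off-diagonal entries of $A^{(p)}$ are at most $1/(2n)$ in absolute value, so $A^{(p)}\succeq I/2$. By the Paley–Zygmund inequality, a Poisson variable with mean $B\ge1$ exceeds $B/2$ with probability at least $1/8$. Hence

$$A\succeq(e^B/16)\,I .$$

Choose all vectors $c_i(b)$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Property 2 fails with probability at most $N4^me^{-d/8}\le Ne^{-d/20}\le1/4$.

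For a table $s$, put

$$v_j(s)=\frac{e^B}{48}\sum_i(A^{-1})_{ji}\,c_i(s_i).$$

These vectors satisfy the identity in property 3, and it remains to bound their norms. Each row of $A^{-1}$ has norm at most $16e^{-B}$. So for fixed $s$ and $j$, the coordinates $\upsilon_1,\dots,\upsilon_d$ of $3\sqrt d\,v_j(s)$ are independent and $1$-subgaussian. In particular $\mathbb E\,e^{\upsilon_a^2/4}\le\sqrt2$, and

$$\Pr(\|v_j(s)\|>1)=\Pr\Big(\sum_a\upsilon_a^2>9d\Big)\le2^{d/2}e^{-9d/4}\le e^{-d}.$$

The expected fraction of tables for which some $\|v_j(s)\|>1$ is at most $Ne^{-d}\le1/8$. By Markov's inequality, this fraction exceeds $1/2$ with probability at most $1/4$. Some choice of the $c_i$ therefore satisfies both properties 2 and 3. ∎

## C Proof for Networks with Spectral Filtering Layers

**Proof of Theorem 8.** Fix a block following time $t_0\ge1$, and a spectral head. The prefix contributes to the head's output at time $t_0+j$ the vector

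$$g(j)=\int\alpha^j\Big(\sum_{s\le t_0}\alpha^{t_0-s}v_s\Big)d\nu(\alpha),\qquad1\le j\le L .$$

In the norm $\|g\|_*=\max_j\|g(j)\|$ we have $\|g\|_*\le T\Gamma$. We construct a small net for these functions.

For $\alpha\in(0,1]$, the function $z\mapsto\alpha^z$ is analytic and bounded by $1$ on $\operatorname{Re}z\ge0$. Expand it about $z_0=\frac32 2^i$. On $[2^i,2^{i+1})$ we have $|z-z_0|\le z_0/3$. By Cauchy's estimates, the first $p$ Taylor terms approximate it there within $\frac32 3^{-p}$. Negative $\alpha$ contributes an extra factor $(-1)^j$, and $\alpha=0$ contributes nothing.

It follows that $g$ is within $\frac323^{-p}T\Gamma$ of a fixed linear space of dimension at most $2dp(1+\log_2L)$. Let $\eta=1/(2L\Lambda)$, and choose $p\le C\log(T\Gamma\Lambda)$ so that this distance is at most $\eta/2$. Take an $(\eta/2)$-net of the ball of radius $2T\Gamma$ in that space. By the volume bound, the logarithm of its size is at most $Cd\log^3(T\Gamma\Lambda)$. Every possible $g$ is within $\eta$ of the net.

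A *guess* assigns a net point to each spectral head. For each guess, run Algorithm 1 with experts that substitute the guessed functions for the prefix contributions. For the correct guess, every spectral head is perturbed by at most $\eta$, which is at most $\varepsilon/\Lambda$ for all $\varepsilon\ge1/(2L)$. So the proofs of Lemma 12 and Theorem 5 apply unchanged. If $H=0$, the correct guess is itself a $(1/L)$-accurate expert, with block regret at most $2$.

A uniform Bayesian mixture over guesses adds at most $CH'd\log^3(T\Gamma\Lambda)$ per block. Summing over at most $T/L$ blocks proves the theorem. ∎

## D Proofs for Efficient Algorithms

### D.1 Computational Hardness

**Proof of Proposition 9.** Let $f_b:\{0,1\}^d\to\{\pm1\}$, for $b\in\{\pm1\}^d$, be a pseudorandom family. Take $B=1$ and $a_s=1$, and let all queries and keys be zero. A write symbol $b$ has value $b/\sqrt d$ and zero logits. A read symbol $u\in\{0,1\}^d$ has value zero and logits

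$$z(y)=y\,\min\big\{1,\,2\sqrt d\min_a|o_a|\big\}\,f_{\mathrm{sign}(o)}(u).$$

This function of $o$ is $2\sqrt d$-Lipschitz on each orthant and vanishes on the orthant boundaries. Hence we may take $\Lambda=2\sqrt d$, and $K=O(d^{3/2})$.

Let the first $T/2$ inputs repeat a uniformly random $b$, and let the rest be independent uniform read symbols. Draw the outputs from the Transformer. In the second half, $o_t=\theta b/\sqrt d$ with $\theta\ge1/2$. So $y_t$ has mean $\tau f_b(u_t)$, where $\tau=\tanh1$.

As in Appendix B, the expected regret at each step is nonnegative. For $t>T/2+L$ it is at least $\frac12\mathbb E(\tau f_b(u_t)-\hat b)^2$, where $\hat b$ is the mean of the prediction. This bounded statistic, at a uniformly random such $t$, can be sampled by a polynomial-size circuit with oracle access to $f_b$. With a truly random oracle, $\mathbb E(\tau f(u_t)-\hat b)^2\ge\tau^2(1-L2^{-d})$. By pseudorandomness, the total expected regret is at least $(\tau^2/8-o(1))T$. ∎

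### D.2 Regret of Gradient Descent

Fix a sequence and $\pi\in\Pi$. Let $z_t(x)$ be the logits at time $t$ when $x_t$ is replaced by $x$.

**Lemma 14.** *For every $x\in\mathcal X$, we have $\sum_{t<T}\|z_{t+1}(x)-z_t(x)\|_\infty\le V$.*

**Proof of Theorem 10.** We follow the dynamic regret analysis of Zinkevich (2003). The loss is convex in the logits, and its gradient has squared norm at most $2$. Suppose $x_t=x$ and the update moves row $x$ from $\theta$ to $\theta^+$. The regret at that step is at most

$$\frac{\|\theta-z_t(x)\|^2-\|\theta^+-z_t(x)\|^2}{2\beta}+\beta .$$

For $\theta,z,z'\in[-r,r]^{\mathcal Y}$ we have $\|\theta-z'\|^2-\|\theta-z\|^2\le4r|\mathcal Y|\,\|z'-z\|_\infty$. Telescope over the visits to each row and apply Lemma 14. The total regret is at most

$$\frac{|\mathcal X||\mathcal Y|\,r(r+4V)}{2\beta}+\beta T .$$

Optimizing $\beta$ gives the theorem. ∎

**Proof of Lemma 14.** Let $h^\ell_t(x)$ be the hidden state at time $t$ when $x_t$ is replaced by $x$. Put $V_\ell=\sum_{t<T}\|h^\ell_{t+1}(x)-h^\ell_t(x)\|$. Since the network is position-free, $V_0=0$.

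Fix a head in layer $\ell$, and let $q_t$ be its query computed from $h_t^{\ell-1}(x)$. Let $W_t(q)=\sum_{s<t}e^{B\langle q,k_s\rangle}$, where the $k_s$ are the keys of the actual sequence. We pass from the head's output at time $t$ to its output at time $t+1$ in two moves.

First insert the actual pair $(k_t,v_t)$, keeping the query, key and value of $x$ fixed. The output moves by at most twice the new pair's attention weight. That weight is at most $1$ for $t=1$. For $t\ge2$ it is at most

$$1-\frac{W_t(q_t)}{W_{t+1}(q_t)}\le\log W_{t+1}(q_t)-\log W_t(q_t).$$

Each $\log W_t$ is $B$-Lipschitz. So the sum of these bounds over $2\le t<T$ is at most

$$\log W_T(q_T)-\log W_2(q_2)+B\lambda V_{\ell-1}\le\log T+2B+B\lambda V_{\ell-1}.$$

Second, update the query, key and value of $x$. As in Lemma 4, these moves total at most $5B\lambda V_{\ell-1}$.

The head's output therefore has total variation at most $6B+2\log T+7B\lambda V_{\ell-1}$. Summing over heads and applying the Lipschitz bound on $F^\ell$,

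$$V_\ell\le8HB\lambda^2\,V_{\ell-1}+\lambda H(6B+2\log T).$$

The total variation of the logits is thus at most

$$\lambda V_D\le2\lambda^2H(6B+2\log T)(8HB\lambda^2)^{D-1}\le V.\qquad∎$$
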